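# Copula Support for Long Itemsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula support scores an itemset in real-valued data by the average product of the normalised ranks of its items. Tatti proved that this score is asymptotically Gaussian when the itemset is fixed and the number $N$ of transactions grows. In this paper the length $M$ of the itemset is arbitrary. For independent items we determine the error of the Gaussian approximation up to absolute constant factors, for all $N,M\ge3$. It follows that the $z$-score is asymptotically standard Gaussian if and only if $(\log N-c_*M)/\sqrt M\to\infty$, where $c_*=\log3-2/3$. We also find the limit laws for longer itemsets, up to the length $N\log N$ at which the support vanishes. For the partition model we show that the Gaussian approximation holds uniformly over all distributions when $M\le(1/3-\epsilon)\log N$, and that the constant $1/3$ is optimal.

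## I. Introduction

A mined pattern is usually judged by comparing its support with what a null model predicts. For real-valued data, Tatti [1] introduced copula support and turned it into a $z$-score. The main theorem behind this score [1, Proposition 8] says that the support of a fixed itemset is asymptotically Gaussian. It gives no error bound, and it does not say how long an itemset can be for a given amount of data. In this paper we settle both questions for the independence model.

To see why length matters, consider $M$ independent items. Each transaction contributes a product of $M$ normalised ranks. A typical product is about $e^{-M}$, the mean is $2^{-M}$, and the standard deviation is about $3^{-M/2}$. Thus the variance comes from exponentially rare transactions, and a dataset of size $N$ may contain none of them.

Our main result measures this effect. We show that the Kolmogorov distance between the $z$-score and $N(0,1)$ is bounded from above *and from below* by absolute constant multiples of
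$$
\rho=\mathrm E\Big[\min\Big(1,\frac{3^{M/2}e^{-G/3}}{\sqrt N}\Big)\Big],
$$
where $G$ is a sum of $M$ independent standard exponential variables. This gives a necessary and sufficient condition for normality. The transition is at $M\approx(\log N)/c_*\approx2.315\log N$, whereas bounds based on third moments stop at about $1.911\log N$.

We then describe what replaces the standard Gaussian law.

| Length of the itemset | Behaviour under independence |
|---|---|
| $(\log N-c_*M)/\sqrt M\to\infty$ | $z$-score tends to $N(0,1)$ |
| $(\log N-c_*M)/\sqrt M\to x\in\mathbb R$ | $z$-score tends to $N(0,\Phi(3x/2))$ |
| $M/\log N\to c\in(1/c_*,\infty)$ | support has a non-Gaussian stable limit |
| $M/\log N\to\infty$ and $N(1-1/N)^M\to\infty$ | logarithm of the support has a Gumbel limit |
| $M=N(\log N+x+o(1))$ | support is $0$ with probability tending to $\exp(-e^{-x})$ |

The constant $c_*$ and the stable laws are known for sums of *independent* products [5]–[7]. Products of ranks are dependent, and part of our work is to control this dependence at every length.

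The second null model of [1] splits the itemset into independent blocks and allows any dependence inside a block. Here the worst-case transition occurs much earlier, at $\frac13\log N$.

Section II fixes the notation, and Section III gives an error bound for arbitrary distributions. The main result is in Section IV and the other limit laws are in Section V. Section VI treats partitions. Earlier work is reviewed in Section VII, and Section VIII concludes. The longer proofs are collected in the Appendix.

## II. Preliminaries and Notation

Let $N\ge3$ and $M\ge2$, and let the itemset be $X=\{1,\dots,M\}$. The transactions $Y_1,\dots,Y_N$ are i.i.d. vectors in $\mathbb R^M$. As in [1], ties have probability $0$. Only ranks matter, so we may assume that each $Y_{ij}$ is uniform on $[0,1]$. Let
$$
S_{ij}=\frac1{N-1}\sum_{k\ne i}I[Y_{kj}<Y_{ij}],\qquad T_i=\prod_{j=1}^MS_{ij},\qquad H=\sum_{i=1}^NT_i .
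$$
The *copula support* of $X$ is $H/N$. Write $s^2=\operatorname{Var}[H]$. When $s>0$, define
$$
z=\frac{H-\mathrm E[H]}{s},\qquad d=\sup_x|p(z\le x)-\Phi(x)|,
$$
where $p$ denotes probability and $\Phi$ is the standard Gaussian distribution function. For independent items, $\mathrm E[H]=N2^{-M}$ and $z$ is the score $z_{\mathrm{IND}}$ of [1].

We write $\Pi_i=\prod_jY_{ij}$, and $G$ is a gamma variable with shape $M$ and scale $1$. The $L^2$ norm is $\|\cdot\|$, and $\mathrm E[Z;A]$ means $\mathrm E[Z\,I[A]]$. The function $\chi(x)=\min(x^2,|x|^3)$ satisfies $\chi(x+y)\le8\chi(x)+8\chi(y)$ and $\chi(\lambda x)\le\lambda^3\chi(x)$ for $\lambda\ge1$.

In inequalities, $c$ and $C$ are positive absolute constants that may change between occurrences. Limits are taken as $N\to\infty$, and both $M$ and the distribution may depend on $N$. Convergence in distribution is denoted by $\Rightarrow$.

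## III. An Error Bound for Arbitrary Distributions

In this section the items may be dependent. We will show that $d\le CM^2/s$, together with a refinement needed in Section IV. The tool is an inequality of Chen and Shao.

**Proposition 1** (Theorem 2.1 in [2]). *Let $W=\sum_kg_k$, where $g_k=g_k(Y_k)$ has mean zero and $\operatorname{Var}[W]=1$. Let $\Delta$ be a function of $Y_1,\dots,Y_N$, and let $\Delta_k$ be a function of these variables other than $Y_k$. Then*
$$
\sup_x|p(W+\Delta\le x)-\Phi(x)|\le6.1\sum_k\mathrm E[\chi(g_k)]+\mathrm E|W\Delta|+\sum_k\mathrm E|g_k(\Delta-\Delta_k)| .
$$

To apply it, write
$$
H-\mathrm E[H]=\sum_kh(Y_k)+R,\qquad h(y)=\mathrm E[H\mid Y_1=y]-\mathrm E[H].
$$
In the orthogonal Hoeffding decomposition $H=\sum_AH_A$, indexed by sets of transactions, $R$ is the sum of the terms with $|A|\ge2$. Let $\mathrm E_k$ integrate out $Y_k$. Then $D_k=1-\mathrm E_k$ is the orthogonal projection that keeps the terms with $k\in A$. Put
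$$
\delta^2=\sum_{k\ne l}\|D_kD_lH\|^2=\sum_A|A|(|A|-1)\|H_A\|^2 .
$$
It follows that
$$
\|R\|^2\le\delta^2/2,\qquad\sum_k\|D_kR\|^2\le\delta^2. \tag{1}
$$
We bound $\delta$ in terms of
$$
\kappa=\max_{j\ne j'}\Big\|\prod_{m\ne j,j'}\bar S_{1m}\Big\|\le1,\qquad\text{where}\quad\bar S_{ij}=\min\Big(1,S_{ij}+\frac2{N-1}\Big).
$$

**Lemma 2.** *We have $|h|\le M+1$ and $\delta\le2M^2\kappa$.*

*Proof.* Changing $Y_k$ changes $T_k$ by at most $1$. For $i\ne k$, it changes each $S_{ij}$ by at most $1/(N-1)$, and hence $T_i$ by at most $M/(N-1)$. This gives the first claim.

Let $i,k,l$ be distinct. Changes of $Y_k$ and $Y_l$ act additively on $S_{ij}$ and keep it in $[0,\bar S_{ij}]$. Bounding first and mixed second differences of a product by its derivatives gives
$$
|D_lT_k|\le\frac1{N-1}\sum_j\prod_{m\ne j}\bar S_{km},\qquad
|D_kD_lT_i|\le\frac1{(N-1)^2}\sum_{j\ne j'}\prod_{m\ne j,j'}\bar S_{im}.
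$$
We also have $\|D_kD_lT_k\|\le\|D_lT_k\|$, and similarly for $T_l$. Therefore
$$
\|D_kD_lH\|\le\frac{2M\kappa}{N-1}+\frac{(N-2)M(M-1)\kappa}{(N-1)^2}\le\frac{(M^2+M)\kappa}{N-1}.
$$
Summing the squares gives $\delta\le\sqrt{3/2}\,(M^2+M)\kappa\le2M^2\kappa$. ∎

We can now bound the error.

**Proposition 3.** *For every distribution with $s>0$,*
$$
d\le C\Big(N\,\mathrm E\big[\chi(h(Y_1)/s)\big]+\frac{M^2\kappa}{s}\Big).
$$
*In particular, $d\le CM^2/s$.*

*Proof.* If $\delta>s$, the first bound is trivial by Lemma 2. Otherwise let $s_0^2=N\|h(Y_1)\|^2=s^2-\|R\|^2$. By (1), $s_0^2\ge s^2/2$ and $0\le s/s_0-1\le C\delta/s$.

Apply Proposition 1 with $g_k=h(Y_k)/s_0$, $\Delta=R/s_0$ and $\Delta_k=\mathrm E_k\Delta$. By (1) and the Cauchy–Schwarz inequality, each of the last two terms is at most $\delta/s_0$. Changing the normalisation from $s_0$ to $s$ adds at most $\sup_x|\Phi(xs/s_0)-\Phi(x)|\le C\delta/s$. Lemma 2 now gives the first bound. The second follows from $N\,\mathrm E|h(Y_1)|^3\le(M+1)s^2$. ∎

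For a fixed itemset with positive limiting variance, $s$ has order $\sqrt N$. We then recover the normality theorem of [1] with the usual rate $N^{-1/2}$.

## IV. The Exact Error of the Independence Test

In this section and the next, the items are independent. Our goal is to show that $d$ has the same order as $\rho$.

We begin with the properties of $\rho$. Let $\xi=3^{M/2}\Pi_1$, so that $\mathrm E[\xi^2]=1$. Under the probability measure with density $\xi^2$, the variables $-\log Y_{1j}$ are independent and exponential with rate $3$. Hence, with $c_*=\log3-2/3$,
$$
\rho=N\,\mathrm E\big[\chi(\xi/\sqrt N)\big]
=\mathrm E\Big[\min\Big(1,\exp\Big(-\frac{\log N-c_*M}2-\frac{G-M}3\Big)\Big)\Big]. \tag{2}
$$
The central limit theorem gives $\inf_Mp(G\le M)>0$, so
$$
\rho\ge c\min\big(1,e^{c_*M/2}/\sqrt N\big)\ge c\min\big(1,M^2/\sqrt N\big). \tag{3}
$$

Next we compare $z$ with a sum of independent variables. Let $x_{ij}=2Y_{ij}-1$ and
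$$
w_i=2^M\Pi_i-1-\sum_jx_{ij}=\sum_{B\subseteq X,\ |B|\ge2}\ \prod_{j\in B}x_{ij}. \tag{4}
$$
Then $\|w_i\|^2=(4/3)^M-1-M/3\ge c(4/3)^M$. Define
$$
\eta_i=\frac{w_i}{\|w_i\|},\qquad W=\frac1{\sqrt N}\sum_i\eta_i,\qquad W'=\mathrm E[W\mid\mathcal S],
$$
where $\mathcal S=(S_{ij})$ is the array of ranks. Conditioning on the ranks is a classical idea of Hájek [4]. We need it with explicit dependence on $M$.

**Lemma 4.** *We have $s^2\ge cN3^{-M}$. If $M\le N$, then*
$$
s^2=\big(1+O(M/N)\big)N4^{-M}\|w_1\|^2,\qquad\|z-W'\|\le\frac{CM}N,\qquad\|W-W'\|^2\le\frac{CM}N .
$$

*Proof.* For $B\subseteq X$, put
$$
Q_B=\sum_i\prod_{j\in B}(2S_{ij}-1),\qquad W_B=\sum_i\prod_{j\in B}x_{ij}.
$$
Since $Q_B=0$ when $|B|=1$, we have $2^MH-N=\sum_{|B|\ge2}Q_B$. Also $\sum_iw_i=\sum_{|B|\ge2}W_B$. The columns are independent and all factors are centred, so each of the two families is orthogonal.

Let $r=(N-1)/(N+1)$. The variable $2S_{ij}-1$ has variance $1/(3r)$, and two entries of one column have correlation $-1/(N-1)$. The $k$th uniform order statistic has mean $k/(N+1)$, which gives $\mathrm E[x_{ij}\mid\mathcal S]=r(2S_{ij}-1)$. The columns remain independent given $\mathcal S$. Thus, for $|B|=b\ge2$,
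$$
\|W_B\|^2=N3^{-b},\qquad\|Q_B\|^2=\gamma_br^{-b}\|W_B\|^2,\qquad\mathrm E[W_B\mid\mathcal S]=r^bQ_B,
$$
where $\gamma_b=1+(-1)^b(N-1)^{1-b}\ge3/4$. Summing over $B$ proves the lower bound on $s^2$.

If $M\le N$, then $\gamma_b$ and $r^{\pm b}$ are $1+O(M/N)$, uniformly in $b$. This gives the formula for $s^2$. It also shows that the coefficient of each $Q_B$ in $W'$ is $1+O(M/N)$ times its coefficient in $z$, so $\|z-W'\|\le CM/N$. Finally, $\|W-W'\|^2=1-\|W'\|^2\le CM/N$. ∎

The following is our main result.

**Proposition 5.** *There are absolute constants $c,C>0$ such that, for independent items and all $N,M\ge3$,*
$$
c\rho\le d\le C\rho .
$$
*The upper bound also holds for $M=2$. Consequently, for any sequence of lengths $M\ge2$,*
$$
z\Rightarrow N(0,1)\quad\text{if and only if}\quad\frac{\log N-c_*M}{\sqrt M}\to+\infty .
$$

*Proof.* The lower bound is proved in Appendix A. For the upper bound, (3) lets us assume $M^2\le\sqrt N$. Independence of the columns gives
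$$
h(y)=\prod_jy_j-2^{-M}+(N-1)2^{-M}\Big(\prod_j\Big(1-\frac{2y_j-1}{N-1}\Big)-1\Big).
$$
Hence $|h(Y_1)|\le\Pi_1+CM2^{-M}$, and Lemma 4 gives $|h(Y_1)|/s\le C(\xi+1)/\sqrt N$.

Moreover, $\|\bar S_{1j}\|\le3^{-1/2}(1+C/N)$, so $\kappa\le C3^{-M/2}$ by independence. Proposition 3, (2) and (3) now yield
$$
d\le C\big(\rho+M^2/\sqrt N\big)\le C\rho .
$$

For the last claim, suppose that $(\log N-c_*M)/\sqrt M\to\infty$. Since $\operatorname{Var}[G]=M$, the exponent in (2) tends to $-\infty$ in probability, and $\rho\to0$. Conversely, if the ratio is bounded from above along a subsequence, then $M\to\infty$ along it. By the central limit theorem for $G$, the exponent is then positive with probability bounded away from $0$. Thus $\rho$, and hence $d$, does not tend to $0$. ∎

**Example 1.** The quantity $\rho$ is easy to evaluate. With $u=(M\log3-\log N)/2$, splitting (2) at $G=3u$ gives
$$
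\rho=p(G\le3u)+\frac{(27/16)^{M/2}}{\sqrt N}\,p(G>4u).
$$
We always have $\rho\le\mathrm E[\xi^3]/\sqrt N=(27/16)^{M/2}/\sqrt N$. This is therefore the exact order of $d$ when $M\ge3$ and $4u\le M$, that is, up to $M\approx1.67\log N$. The third-moment expression stops tending to $0$ at $M\approx1.911\log N$, but $d$ continues to do so until $M\approx2.315\log N$.

## V. Limit Laws for Longer Itemsets

We now identify the law of the support when the condition of Proposition 5 fails. First let $M$ have order $\log N$. The function
$$
J(\alpha)=\log(1+\alpha)-\frac{\alpha}{1+\alpha}
$$
increases from $0$ to $c_*$ on $[0,2]$. Define $t$ by $Np(G\le t)=1$, and put
$$
a=e^{-t},\qquad b=N\,\mathrm E[\Pi_1;\Pi_1\le a]=N2^{-M}p(G\ge2t).
$$

**Proposition 6.** *Suppose that $(\log N)/M\to J(\alpha)$, where $0<\alpha\le2$.*

*(i) If $\alpha<2$, then $(H-b)/a$ converges in distribution to the $\alpha$-stable law with characteristic function $e^{\Psi(u)}$, where*
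$$
\Psi(u)=\int_0^\infty\big(e^{iuy}-1-iuy\,I[y\le1]\big)\,\alpha y^{-1-\alpha}\,dy .
$$

*(ii) If $\alpha=2$, then $z/\sqrt{p(G\ge3t)}\Rightarrow N(0,1)$. If moreover $(\log N-c_*M)/\sqrt M\to x\in\mathbb R$, then $z$ converges to a centred Gaussian law with variance $\Phi(3x/2)$.*

The proof is in Appendix B.

For still longer itemsets, the law of the support is determined by its largest term. The discreteness of the ranks eventually matters as well, since a single rank equal to $0$ makes a product vanish. Let
$$
\Lambda(\theta)=\log\Big(\frac1{N-1}\sum_{k=1}^{N-1}\Big(\frac k{N-1}\Big)^\theta\Big),\qquad N_+=N\Big(1-\frac1N\Big)^M .
$$
Here $N_+$ is the expected number of transactions with $T_i>0$.

**Proposition 7.** *Suppose that $M/\log N\to\infty$. Then*
$$
\sup_{y\ge0}\big|p(H\le y)-\exp\big(-Np(T_1>y)\big)\big|\to0. \tag{5}
$$
*In particular, $p(H=0)-e^{-N_+}\to0$.*

*If also $N_+\to\infty$, let $\theta>0$ be the solution of*
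$$
N_+\exp\big(-M(\theta\Lambda'(\theta)-\Lambda(\theta))\big)=\theta\sqrt{2\pi M}. \tag{6}
$$
*Then $\theta\to0$ and, for every real $x$,*
$$
p\big(\theta(\log H-M\Lambda'(\theta))\le x\big)\to\exp(-e^{-x}).
$$

The proof is in Appendix C. Together, these results show when a different normalisation can restore normality.

**Proposition 8.** *There are numbers $a_N>0$ and $b_N$ with $(H-b_N)/a_N\Rightarrow N(0,1)$ if and only if $\limsup M/\log N\le1/c_*$.*

*Proof.* Such numbers exist exactly when the infimum of the Kolmogorov distance over all normalisations tends to $0$. We may therefore pass to subsequences on which $M/\log N$ and $N_+$ converge in $[0,\infty]$.

If the limit of $M/\log N$ is at most $1/c_*$, use Proposition 5 or Proposition 6(ii). If it is larger and finite, Proposition 6(i) and the convergence of types theorem exclude a Gaussian limit.

Suppose that it is infinite. If $N_+$ stays bounded, $H$ has an atom of mass bounded away from $0$, which excludes a Gaussian limit. If $N_+\to\infty$, a Gaussian limit and $H\ge0$ would force $b_N/a_N\to\infty$. Then $\log H-\log b_N\to0$ in probability, contradicting the Gumbel limit in Proposition 7. ∎

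## VI. Long Itemsets and the Partition Model

In the partition model, $X$ consists of at least two mutually independent non-empty blocks, each with an arbitrary distribution. We will find the longest itemsets, to first order, for which $z$ is close to Gaussian under every such distribution. Throughout, $z$ uses the true mean and variance, and not the plug-in estimates of [1].

By Proposition 3, it is enough to bound $s$ from below. After merging blocks, we may assume that there are two, of sizes $M_1$ and $M_2$. Write $T_i=A_iB_i$, where $A_i$ and $B_i$ are the products of ranks in the two blocks, and let $\bar A$ and $\bar B$ be their averages over $i$.

The sequence $(B_i)$ is exchangeable and independent of $(A_i)$. So $H$ has the law of $\sum_iA_iB_{\pi(i)}$, where $\pi$ is an independent uniform permutation. The variance with respect to $\pi$ alone gives
$$
s^2\ge\frac1{N-1}\,\mathrm E\Big[\sum_i(A_i-\bar A)^2\Big]\,\mathrm E\Big[\sum_i(B_i-\bar B)^2\Big]. \tag{7}
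$$
We also use the expansion, taken from [1],
$$
T_i=\frac1{(N-1)^M}\sum_{k_1,\dots,k_M\ne i}\ \prod_jI[Y_{k_jj}<Y_{ij}]. \tag{8}
$$

**Lemma 9.** *In the partition model with $M^2\le N$, we have $s^2\ge2^{-12}(N-1)e^{-3M}$.*

*Proof.* Fix an item $j$ of the first block. Since $A_i\le S_{ij}$, at least $(N-1)\bar A/2$ indices satisfy $A_i\le\bar A/2$. Thus $\sum_i(A_i-\bar A)^2\ge(N-1)\bar A^3/8$.

Expand $A_i$ as in (8). At least half of the index tuples have distinct entries. Each such term has mean $\mathrm E[\prod_jY_{ij}]$, the product being over the first block, and this is at least $e^{-M_1}$ by Jensen's inequality. Hence $\mathrm E[\bar A^3]\ge\mathrm E[\bar A]^3\ge e^{-3M_1}/8$.

The first expectation in (7) is therefore at least $(N-1)e^{-3M_1}/64$. The same argument applies to the second. ∎

**Proposition 10.**

*(i) In the partition model with $M^2\le N$,*
$$
d\le\frac{CM^2e^{3M/2}}{\sqrt N}.
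$$
*Hence $d\to0$ uniformly over all partitions and distributions if $\limsup M/\log N<1/3$.*

*(ii) If $\liminf M/\log N>1/3$ and $M=o(N^{1/6})$, there are distributions in the partition model for which $\liminf d\ge1/2$.*

Part (i) follows from Proposition 3 and Lemma 9. Part (ii) is proved in Appendix D.

## VII. Related Work

Copula support, its exact mean and variance under independence, and its use with the partition model are from Tatti [1]. His normality proof uses the theory of $U$-statistics, which goes back to Hoeffding [3]. Up to normalisation conventions, the support is a multivariate Spearman's rho. Normality of such statistics in fixed dimension was studied by Schmid and Schmidt [9] and by Nazarov and Stepanova [10]. High-dimensional rank tests, such as those of Leung and Drton [13], aggregate pairwise correlations. They do not involve a product over all coordinates.

For a fixed non-degenerate itemset, the rate $N^{-1/2}$ follows from general bounds for symmetric statistics, see van Zwet [11]. Chen and Shao [2, Theorem 3.1] also cover $U$-statistics of growing degree, and our upper bounds are applications of their general inequality. Hall and Barbour [12] proved lower bounds in terms of truncated moments for sums of independent variables. Appendix A follows the spirit of their result, but uses a smooth test function so that the bound transfers to ranks.

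Gaussian-to-stable transitions for sums of independent random exponentials were established by Bovier, Kurkova and Löwe [14] and by Ben Arous, Bogachev and Molchanov [15]. Sums of independent products were treated by Khorunzhiy [7], Cranston and Molchanov [6], and Kabluchko [5]. For $\sum_i\Pi_i$ with $N\sim e^{cM}$, the results in [5] include the critical value $c_*$, the stable limits, and the variance $1/2$ at the critical point. The first half of Appendix B adapts their triangular-array method to general sequences. The second half carries the limits over to ranks.

The construction in Appendix D starts from a simplified version of the coupling with which Wang and Wang [8] minimise the expected product of uniform variables.

We are not aware of an earlier two-sided error bound for copula support that is uniform in $M$, of limit laws for it beyond the Gaussian range, or of the threshold in Proposition 10.

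## VIII. Concluding Remarks

We determined the order of the error in the Gaussian approximation of copula support under independence, for every sample size and every length at least $3$. This gave an exact condition for normality, and we found the laws that apply when the condition fails. For the partition model we located the worst-case threshold at $\frac13\log N$.

Two questions remain for the partition model. One is the second-order term of its threshold. The other is the effect of estimating the mean and the variance from the data when the itemset is long.

## References

[1] N. Tatti, "Itemsets for real-valued datasets," in *ICDM*, 2013. arXiv:1902.00804.

[2] L. H. Y. Chen and Q.-M. Shao, "Normal approximation for nonlinear statistics using a concentration inequality approach," *Bernoulli*, vol. 13, pp. 581–599, 2007.

[3] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, pp. 293–325, 1948.

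[4] J. Hájek, "Some extensions of the Wald–Wolfowitz–Noether theorem," *Ann. Math. Statist.*, vol. 32, pp. 506–523, 1961.

[5] Z. Kabluchko, "Limiting distributions for sums of independent random products," arXiv:0904.4127, 2009.

[6] M. Cranston and S. Molchanov, "Limit laws for sums of products of exponentials of iid random variables," *Israel J. Math.*, vol. 148, pp. 115–136, 2005.

[7] O. Khorunzhiy, "Limit theorem for sums of products of random variables," *Markov Process. Related Fields*, vol. 9, pp. 675–686, 2003.

[8] B. Wang and R. Wang, "The complete mixability and convex minimization problems with monotone marginal densities," *J. Multivariate Anal.*, vol. 102, pp. 1344–1360, 2011.

[9] F. Schmid and R. Schmidt, "Multivariate extensions of Spearman's rho and related statistics," *Statist. Probab. Lett.*, vol. 77, pp. 407–416, 2007.

[10] A. Nazarov and N. Stepanova, "On asymptotic efficiency of multivariate version of Spearman's rho," arXiv:0906.1059, 2009.

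[11] W. R. van Zwet, "A Berry–Esseen bound for symmetric statistics," *Z. Wahrsch. Verw. Gebiete*, vol. 66, pp. 425–440, 1984.

[12] P. Hall and A. D. Barbour, "Reversing the Berry–Esseen inequality," *Proc. Amer. Math. Soc.*, vol. 90, pp. 107–110, 1984.

[13] D. Leung and M. Drton, "Testing independence in high dimensions with sums of rank correlations," *Ann. Statist.*, vol. 46, pp. 280–307, 2018.

[14] A. Bovier, I. Kurkova, and M. Löwe, "Fluctuations of the free energy in the REM and the $p$-spin SK models," *Ann. Probab.*, vol. 30, pp. 605–651, 2002.

[15] G. Ben Arous, L. Bogachev, and S. Molchanov, "Limit theorems for sums of random exponentials," *Probab. Theory Related Fields*, vol. 132, pp. 579–612, 2005.

[16] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, pp. 286–295, 1983.

[17] A. D. Barbour, L. Holst, and S. Janson, *Poisson Approximation*. Oxford University Press, 1992.

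## Appendix

### A. Proof of the lower bound in Proposition 5

Write $\eta=\eta_1$ and $\beta=N\,\mathrm E[\chi(\eta/\sqrt N)]$. The sequence $(M+1)(3/4)^{M/2}$ is bounded, so (4) gives $\xi-C\le\eta\le C(\xi+1)$. With (2) and (3), this implies
$$
\eta\ge-C,\qquad\beta\le C\rho,\qquad\rho\le CN\,\mathrm E\big[\chi(\eta_+/\sqrt N)\big]+C/\sqrt N, \tag{9}
$$
where $\eta_+=\max(\eta,0)$.

Let $g(y)=\Phi((y+2)/\sqrt2)$, and let
$$
\tilde g(y)=g(y)-g(0)-g'(0)y-g''(0)y^2/2
$$
be its Taylor remainder. Since $\Phi'''(x)=(x^2-1)\Phi'(x)$, the function $g'''$ is bounded on $\mathbb R$ and positive on $[0,\infty)$. Hence $\tilde g''(y)\ge c\min(1,y)$ for $y\ge0$, and
$$
\tilde g(y)\ge c\chi(y)\quad(y\ge0),\qquad|\tilde g(y)|\le C|y|^3\quad(y\in\mathbb R). \tag{10}
$$

**Lemma 11.** *If $M\le N$, then $d\ge N\,\mathrm E[\tilde g(\eta/\sqrt N)]-C\rho^2$.*

*Proof.* Let $f(x)=\Phi(x+2)$ and let $Z$ be standard Gaussian. Integration by parts gives $|\mathrm E f(z)-\mathrm E f(Z)|\le d$. Since $\mathrm E[f'(W')(W-W')]=0$, Taylor's formula, Lemma 4 and (3) give
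$$
|\mathrm E f(z)-\mathrm E f(W)|\le C\|z-W'\|+C\|W-W'\|^2\le CM/N\le C\rho^2 .
$$

It remains to compute $\mathrm E f(W)-\mathrm E f(Z)$. Put $y=\eta/\sqrt N$ and, for real $u$,
$$
\lambda(u)=N\,\mathrm E[e^{iuy}-1],\qquad v(u)=\lambda(u)+\frac{u^2}2=N\,\mathrm E\Big[e^{iuy}-1-iuy+\frac{u^2y^2}2\Big].
$$
Then $\operatorname{Re}\lambda\le0$, $|\lambda|\le u^2/2$ and $|v|\le(u^2+|u|^3)\beta$. Both $1+\lambda/N$ and $e^{\lambda/N}$ have modulus at most $1$. Taylor's formula in the left half-plane therefore gives
$$
\big|\mathrm E[e^{iuW}]-e^{\lambda}\big|\le N\big|1+\lambda/N-e^{\lambda/N}\big|\le\frac{u^4}{8N},\qquad
\big|e^{\lambda}-e^{-u^2/2}(1+v)\big|\le\frac{|v|^2}2 .
$$
By Fourier inversion,
$$
\begin{aligned}
\mathrm E f(W)-\mathrm E f(Z)&=\frac1{2\pi}\int\big(\mathrm E[e^{iuW}]-e^{-u^2/2}\big)\frac{e^{2iu-u^2/2}}{iu}\,du\\
&=\frac1{2\pi}\int v(u)\frac{e^{2iu-u^2}}{iu}\,du+O(\beta^2+1/N).
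\end{aligned}
$$
We have $g'(x)=\frac1{2\pi}\int e^{iux}e^{2iu-u^2}du$. By Fubini's theorem, the main term is thus $N\,\mathrm E[\tilde g(y)]$. The error is $O(\rho^2)$ by (3) and (9). ∎

*Proof of the lower bound.* Suppose that $d/\rho\to0$ along a sequence of pairs $N,M\ge3$. Since $\rho\le1$, we have $z\Rightarrow N(0,1)$, and so $\liminf\mathrm E|z|>0$. On the other hand, $H\ge0$ and Lemma 4 give
$$
\mathrm E|z|\le2N2^{-M}/s\le C\sqrt N(3/4)^{M/2}.
$$
Thus $M=O(\log N)$. Each pair occurs only finitely often, because $z$ is discrete and so has $d>0$. Hence $N\to\infty$.

Lemma 4 now gives $W\Rightarrow N(0,1)$. By Feller's converse to the central limit theorem, the summands $\eta_i/\sqrt N$ satisfy Lindeberg's condition. Therefore $\beta\to0$, and $\rho\to0$ by (9). In view of Lemma 11, we get a contradiction once we show that $N\,\mathrm E[\tilde g(\eta/\sqrt N)]/\rho$ stays above a positive number along a subsequence. We may assume that either $M\to\infty$ or $M$ is constant.

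If $M\to\infty$, then (9) and (10) give
$$
N\,\mathrm E[\tilde g(\eta/\sqrt N)]\ge c\rho-C/\sqrt N .
$$
This suffices, since $\sqrt N\rho\to\infty$ by (3).

If $M$ is constant, then $\rho=O(N^{-1/2})$ and $\eta$ is a fixed bounded variable. Thus
$$
N^{3/2}\,\mathrm E[\tilde g(\eta/\sqrt N)]\to g'''(0)\,\mathrm E[\eta^3]/6 .
$$
Expand $\mathrm E[w_1^3]$ using (4). The $x_{1j}$ are independent and symmetric, so every term is non-negative. The sets $\{1,2\},\{2,3\},\{1,3\}$ give a positive term. Hence $\mathrm E[\eta^3]>0$, which suffices in this case too. ∎

### B. Proof of Proposition 6

*Independent products.* For $0<r<1$, Cramér's theorem gives $-M^{-1}\log p(G\le rM)\to r-1-\log r$. The limit is strictly decreasing in $r$ and equals $J(\alpha)$ at $r=1/(1+\alpha)$. Hence $t/M\to1/(1+\alpha)$.

Let $f_M$ be the density of $G$ and let $\zeta=\Pi_1/a$. Since $-\log\Pi_1$ has the law of $G$, the density of $\zeta$ multiplied by $N$ is
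$$
Nf_M(t)\Big(1-\frac{\log y}t\Big)_+^{M-1},\qquad y>0. \tag{11}
$$
The last factor is at most $y^{-(M-1)/t}$ and tends to $y^{-1-\alpha}$. By the definition of $t$, (11) has integral $1$ over $y>1$. Dominated convergence gives $Nf_M(t)\to\alpha$. So (11) tends to $\alpha y^{-1-\alpha}$, and it is eventually at most $3y^{-(M-1)/t}$. This bound justifies each use of dominated convergence below.

Put $m=\mathrm E[\zeta;\zeta\le1]$. If $\alpha<2$, dominated convergence gives
$$
N\big(\mathrm E[e^{iu\zeta}]-1-ium\big)\to\Psi(u).
$$
For $0<\epsilon<1$, we have $Nm^2\le2N\,\mathrm E[\zeta^2;\zeta\le\epsilon]+2Np(\zeta>\epsilon)^2$. Letting $N\to\infty$ and then $\epsilon\to0$ shows that $Nm^2\to0$. Consequently $N\log\mathrm E[e^{iu\zeta}]-iuNm\to\Psi(u)$. This is (i) with $\sum_i\Pi_i$ in place of $H$.

For $1\le\alpha\le2$, we have
$$
\frac2{1+\alpha}\le1<\log3,\qquad J(\alpha)+\frac2{1+\alpha}\le\log2+\frac12<\log4,
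$$
because the left-hand sides are decreasing on $[1,2]$. Therefore
$$
M3^{-M}+NM4^{-M}=o(a^2)\qquad(1\le\alpha\le2). \tag{12}
$$

Now let $\alpha=2$. Fatou's lemma gives $v:=N\,\mathrm E[\zeta^2;\zeta\le1]\to\infty$. Also $N\,\mathrm E[\zeta;\zeta>1]=O(1)$, and $Nm^2\le N4^{-M}/a^2\to0$. Thus the terms with $\Pi_i>a$ are negligible on the scale $a\sqrt v$. The central limit theorem for the remaining bounded terms gives
$$
\frac{\sum_i\Pi_i-N2^{-M}}{a\sqrt v}\Rightarrow N(0,1).
$$
By Lemma 4, $a^2v=N3^{-M}p(G\ge3t)\sim s^2p(G\ge3t)$, which is the normalisation in (ii).

To evaluate this probability, use $Nf_M(t)\to2$ and Stirling's formula. With $r=t/M\to1/3$, they give $\log N=M(r-1-\log r)+O(\log M)$. Hence
$$
\log N-c_*M=-(2+o(1))(t-M/3)+O(\log M).
$$
If $(\log N-c_*M)/\sqrt M\to x$, then $(3t-M)/\sqrt M\to-3x/2$, and $p(G\ge3t)\to\Phi(3x/2)$.

*Passing to ranks.* Both parts follow once we show that $(H-\sum_i\Pi_i)/a\to0$ in probability. By (4),
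$$
H-\sum_i\Pi_i=sz-2^{-M}\sqrt N\|w_1\|W-2^{-M}\sum_{i,j}x_{ij}.
$$
Lemma 4 bounds the second moment of this by $C(M3^{-M}+NM4^{-M})$. So (12) settles the case $\alpha\ge1$.

Let $\alpha<1$. Given $Y_1$, the variables $(N-1)S_{1j}$ are independent binomials with success probabilities $Y_{1j}$. Thus
$$
\mathrm E[T_1\mid Y_1]=\Pi_1,\qquad\operatorname{Var}[T_1\mid Y_1]\le\Pi_1^2\Big(\prod_j\Big(1+\frac1{(N-1)Y_{1j}}\Big)-1\Big).
$$
Let $F$ be the event $\min_jY_{1j}<N^{-1/2}$. Then $p(F)\le M/\sqrt N\to0$. The conditional mean of $|T_1-\Pi_1|$ is always at most $2\Pi_1$. Outside $F$ it is at most $\epsilon_N\Pi_1$, where $\epsilon_N^2=CM/\sqrt N\to0$.

The function $\min(1,2\zeta)$ is increasing in the independent coordinates of $Y_1$, and $I[F]$ is decreasing. By Harris' inequality their covariance is non-positive. Hence
$$
N\,\mathrm E\Big[\min\Big(1,\frac{|T_1-\Pi_1|}a\Big)\Big]\le N\,\mathrm E[\min(1,\epsilon_N\zeta)]+N\,\mathrm E[\min(1,2\zeta)]\,p(F).
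$$
Since $0<\alpha<1$, both terms tend to $0$ by (11) and dominated convergence. Subadditivity of $\min(1,\cdot)$ now gives $\mathrm E[\min(1,|H-\sum_i\Pi_i|/a)]\to0$. ∎

### C. Proof of Proposition 7

We need two known facts about negative association. First, a uniformly permuted list of numbers is negatively associated. The property is preserved by joining independent families and by taking increasing functions of disjoint subfamilies [16]. Hence the indicators $I[T_i>y]$ are negatively associated. Second, if $V$ is a sum of negatively associated indicators with mean $\lambda$, then
$$
p(V=0)\le e^{-\lambda},\qquad|p(V=0)-e^{-\lambda}|\le\lambda-\operatorname{Var}[V]. \tag{13}
$$
The first inequality is immediate from negative association. The second follows from [17, Theorem 2.I and Corollary 2.C.2].

*Reductions.* It suffices to prove (5) along an arbitrary sequence $y=y_N>0$, since $y=0$ follows by right continuity. Let $V=\sum_iI[T_i>y]$ and $\lambda=Np(T_1>y)$. We pass to subsequences freely.

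If $\lambda\to\infty$, then $p(H\le y)\le p(V=0)\to0$. If $M>2N\log N$, then both $p(H>0)$ and $\lambda$ are at most $N_+\le1/N$. We may thus assume that $\lambda=O(1)$ and $M\le2N\log N$.

Put $n=N-1$ and $\theta_*=2\sqrt{(\log N)/M}\to0$. Consider the tilted distribution
$$
q_k=\frac{(k/n)^\theta}{ne^{\Lambda(\theta)}},\qquad k=1,\dots,n .
$$
Under $q$, the variable $\log(k/n)$ has mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)$. Convergence of Riemann sums shows that, uniformly for $0\le\theta\le2\theta_*$, this variance tends to $1$ and the third absolute moment is bounded. In particular, $\theta\Lambda'(\theta)-\Lambda(\theta)=(1+o(1))\theta^2/2$.

If $\log y\ge M\Lambda'(\theta_*)$, use $H^{\theta_*}\le\sum_iT_i^{\theta_*}$ and Markov's inequality. They bound both $p(H>y)$ and $\lambda$ by
$$
Ny^{-\theta_*}e^{M\Lambda(\theta_*)}\le N^{-1+o(1)},
$$
and we are done. Otherwise choose $\theta\in[0,\theta_*]$ with $M\Lambda'(\theta)=\log y$, or take $\theta=0$ if $\log y<M\Lambda'(0)$.

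*One transaction.* Let $k_1,\dots,k_M$ be independent with law $q$, and put
$$
L=\sum_j\log(k_j/n)-\log y,\qquad K=(1-1/N)^Me^{M\Lambda(\theta)}y^{-\theta}.
$$
For every function $\phi\ge0$ with $\phi(0)=0$,
$$
\mathrm E[\phi(T_1/y)]=K\,\mathrm E[\phi(e^L)e^{-\theta L}]. \tag{14}
$$
By the Berry–Esseen theorem, $L$ is within Kolmogorov distance $C/\sqrt M$ of a Gaussian variable with variance $(1+o(1))M$. Its mean is zero, except that it may be positive when $\theta=0$. In particular,
$$
p(x<L\le x+\tau)\le C(\tau+1)/\sqrt M\qquad(x\in\mathbb R,\ \tau>0). \tag{15}
$$

Let $\omega(x)=e^{-\theta x}I[x>0]$ and $m=\mathrm E[\omega(L)]$, so that $\lambda=NKm$. When $L$ is centred,
$$
m\ge e^{-1}p(0<L\le1/\theta_*)\ge\frac c{\sqrt{\log N}}-\frac C{\sqrt M}.
$$
In the other case $m\ge1/2-o(1)$. Thus $m\ge c/\sqrt{\log N}$ for large $N$.

Summing (15) over unit intervals gives $\mathrm E[e^{(1-\theta)L};L\le0]\le C/\sqrt M=o(m)$. By Markov's inequality and (14),
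$$
p(H>y,\ V=0)\le N\,\mathrm E[T_1/y;\,T_1\le y]=o(NKm)=o(1). \tag{16}
$$

*Two transactions.* Let $(k_j')$ and $L'$ be an independent copy of $(k_j)$ and $L$. Call $j$ a *collision* if $k_j=k_j'$. Its probability is
$$
\gamma=\sum_kq_k^2=\frac{e^{\Lambda(2\theta)-2\Lambda(\theta)}}n=\frac{1+O(\theta^2)}n .
$$
In each column, the ranks of two transactions form a uniform pair of distinct values. Changing measure as in (14) gives
$$
p(T_1>y,T_2>y)=K^2\Big(1+\frac1n\Big)^M(1-\gamma)^M\,\mathrm E[\omega(L)\omega(L')\mid\text{no collision}].
$$
The two powers multiply to $\exp(O(M\theta^2/N+M/N^2))$, which tends to $1$.

To realise the conditional law, replace each colliding pair by an independent pair conditioned to be distinct. If there are $\ell$ collisions, this moves each of $L$ and $L'$ by at most $\ell\log N$. Put $\tau=\sqrt MN^{-1/4}$. Then
$$
p(\ell\log N>\tau)\le\frac{M\gamma\log N}\tau\le CN^{-1/4}(\log N)^{3/2}=o(m^2).
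$$
For $|x'-x|\le\tau$ we have $\omega(x')\ge e^{-\theta\tau}\omega(x)I[x>\tau]$. Since $L$ and $L'$ are independent and $\omega\le1$, the conditional expectation is at least
$$
e^{-2\theta\tau}\,\mathrm E[\omega(L);L>\tau]^2-o(m^2).
$$
Here $\theta\tau\to0$, and (15) gives $p(0<L\le\tau)=o(m)$. So the last display is $(1-o(1))m^2$, and
$$
\lambda-\operatorname{Var}[V]=\lambda^2-N(N-1)\,p(T_1>y,T_2>y)\le o(1).
$$
Together with (13) and (16), this proves (5).

*The Gumbel limit.* The left side of (6) decreases in $\theta$, and the right side increases from $0$. At $\theta_*$, the left side is at most $N^{-1+o(1)}$ and the right side is unbounded. So the solution is unique and lies in $(0,\theta_*)$. Since $N_+\to\infty$, equation (6) forces $\theta\sqrt M\to\infty$.

Take $y=e^{M\Lambda'(\theta)}$, so that $L$ is centred and $NK=\theta\sqrt{2\pi M}$. The function $u\mapsto e^{-\theta u}I[u>x/\theta]$ has total variation $2e^{-x}$. By (14) and the Berry–Esseen theorem,
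$$
Np(T_1>ye^{x/\theta})=\theta\sqrt{2\pi M}\Big(\frac{(1+o(1))e^{-x}}{\theta\sqrt{2\pi M}}+O(M^{-1/2})\Big)\to e^{-x}.
$$
Now apply (5). ∎

### D. Proof of Proposition 10(ii)

We first construct a distribution with $\operatorname{Var}[H]\to0$. We then add a rare type of transaction that dominates the variance but is unlikely to be observed. The construction uses the following result.

**Proposition 12** (Wang and Wang [8]). *Suppose that a distribution on $[0,\ell]$ has a monotone density and a mean $\nu$ with $\ell/m\le\nu\le\ell-\ell/m$. Then there are $m$ random variables, each with this distribution, whose sum equals $m\nu$ almost surely.*

We also need an approximation of $h$ that holds for every distribution. Let
$$
\psi(y)=\prod_jy_j+\sum_j\psi_j(y_j),\qquad\psi_j(v)=\mathrm E\Big[\prod_{l\ne j}Y_{1l};\,Y_{1j}>v\Big].
$$

**Lemma 13.** *The function $h-\psi$ differs from a constant by at most $CM^3/N$.*

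*Proof.* Condition (8) on $Y_1=y$. For $i=1$, each tuple with distinct entries contributes $\prod_jy_j$, and the other tuples form a fraction $O(M^2/N)$.

For $i\ne1$, the tuples that avoid the index $1$ contribute a constant. The tuples with $k_j=1$ form a fraction $1/(N-1)$. All but a fraction $O(M^2/N)$ of these have distinct entries, and then they contribute $\psi_j(y_j)$. So $\mathrm E[T_i\mid Y_1=y]$ equals a constant plus $(N-1)^{-1}\sum_j\psi_j(y_j)+O(M^3/N^2)$. Summing over $i$ gives the claim. ∎

*Proof of Proposition 10(ii).* Put $m=M-1$, $\ell=M-2$ and $q=e^{-\ell}$. The standard exponential law conditioned on $[0,\ell]$ has mean $\nu=1-\ell/(e^\ell-1)$, so it satisfies Proposition 12 for large $M$. Applying $x\mapsto e^{-x}$, we obtain $m$ variables, each uniform on $[q,1]$, whose product is the constant $\vartheta=e^{-m\nu}\le q$.

With probability $1-q$, let the first $m$ items be these variables, and call the transaction *regular*. Otherwise, let them be independent and uniform on $[0,q]$. Let item $M$ be uniform on $[0,1]$ and independent of the others. All margins are then uniform on $[0,1]$.

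The product of the first $m$ items is always at most $q$, and its mean $\mu$ satisfies $|\mu-\vartheta|\le q^2$. We have $\psi_M(v)=(1-v)\mu$. For $j\le m$,
$$
\psi_j(v)=-\frac\vartheta2\log v\quad(v\ge q),\qquad0\le\psi_j(v)\le Mq\quad(0\le v\le1).
$$
Thus $0\le\psi(Y_1)\le M^2q$. For a regular transaction,
$$
\psi(Y_1)=\mu-\frac\vartheta2\log\vartheta+(\vartheta-\mu)Y_{1M},
$$
which is within $q^2$ of a constant of size $O(Mq)$. Hence $\operatorname{Var}[\psi(Y_1)]\le CM^4q^3$.

Next we bound $\kappa$. Since $\Pi_1\le q$, we have $\prod_{l\ne j,j'}Y_{1l}\le\sqrt q$ unless $\min(Y_{1j},Y_{1j'})<q^{1/4}$. The latter event has probability at most $2q^{1/4}$. Also $\|\bar S_{1l}-Y_{1l}\|\le C/\sqrt N$, because $(N-1)S_{1l}$ is binomial given $Y_{1l}$. It follows that $\kappa\le C(q^{1/8}+M/\sqrt N)$.

Let $H_0$ be the statistic $H$ for this distribution. By (1) and Lemmas 2 and 13,
$$
\operatorname{Var}[H_0]\le N\|h(Y_1)\|^2+\frac{\delta^2}2\le C\Big(NM^4e^{-3M}+M^4e^{-M/4}+\frac{M^6}N\Big)\to0 .
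$$
Put $\epsilon=\operatorname{Var}[H_0]^{1/2}$, which is positive by Lemma 9.

Now modify each transaction independently with probability $\epsilon/N$, by adding $1$ to each of its first $m$ items. Ties still have probability $0$, and item $M$ is still independent of the others. So the new distribution belongs to the partition model. From here on, $H$, $s$, $z$ and $d$ refer to it.

With probability $(1-o(1))\epsilon$, exactly one transaction is modified. That transaction has $A_i=1$, while $\bar A\le1/2$. Also $\sum_i(B_i-\bar B)^2\ge N/12$, as $B_i=S_{iM}$. Hence (7) gives $s^2\ge c\epsilon$, and so $\operatorname{Var}[H_0]/s^2\to0$.

With probability at least $1-\epsilon$, no transaction is modified and $H=H_0$. Therefore $(H-\mathrm E[H_0])/s\to0$ in probability. So $z$ differs from a deterministic sequence by a term that tends to $0$ in probability. Since $\Phi$ is uniformly continuous, $\liminf d\ge1/2$. ∎
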